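# MINIMUM f-DIVERGENCE ESTIMATORS WITH MANY CELLS AND MANY PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vos (1992) showed that minimum $f$-divergence estimators share the first order properties of the maximum quasi-likelihood estimator when the numbers of cells and parameters are fixed. We let the number $n$ of cells and the number $m$ of parameters grow. The cells are independent averages of at least $N\to\infty$ replicates satisfying a moment condition. The design is arbitrary, except that the true linear predictors stay in a compact set. For the estimator local to the true value, we give a necessary and sufficient condition for asymptotic normality when $m=o(N)$, and another for the chi-square approximation when $m=o(N^2)$. The two conditions hold if $n=o(N)$ and $n=o(N\sqrt m)$, respectively, and these rates cannot be improved in general. A correction, which for scalar cells adds half the log Jacobian of $f$ to the divergence, extends them to $n=o(N^3)$ and $n=o(N^3\sqrt m)$. For quadratic $f$ it removes the restriction on $n$ altogether. For other $f$, in a scalar model whose skewness is unspecified, no Lipschitz adjustment of the transformation followed by a monotone recentring keeps the normal limit beyond $n=o(N^3)$.

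*Key words and phrases:* Quasi-likelihood, $f$-divergence, minimum chi-square estimator, increasing dimension, bias correction, generalized linear models.

## 1. Introduction

A quasi-likelihood model prescribes the mean and variance of the data and nothing else (Wedderburn (1974), McCullagh (1983)). Vos (1992) attached a whole family of estimators to such a model. A transformation $f$ is applied to the data and to the fitted values, and one minimizes a divergence whose metric has been transformed to match. The identity gives the maximum quasi-likelihood (mql) estimator. For counts, the power transformations give the minimum chi-square estimators and the other estimators of Read and Cressie (1988). The main result of Vos (1992), his Proposition 4.1, says that the choice of $f$ is invisible at first order: the estimator has the efficient normal limit, and the divergence from the fitted to the true value has a chi-square limit. The dimensions of the data and of the parameter are fixed in that result.

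We determine when these conclusions survive in a model with $n$ cells, $m$ parameters and at least $N$ replicates in each cell. We assume independent cells, true linear predictors in a compact set, and a moment condition. Nothing is assumed about the leverages or the conditioning of the design, and the link need not be canonical. As in Vos (1992), the estimator is the solution of the estimating equation near the true value.

The answer depends on one vector $b$, the standardized mean of the estimating function. If $m=o(N)$, all contrasts have the efficient normal limit exactly when $|b|\to0$. If $m=o(N^2)$, the chi-square approximation holds exactly when $|b|^2=o(\sqrt m)$. The order of $|b|^2$ is at most $n/N$. An explicit correction lowers it to at most $n/N^3$, and both orders are attained. We also show that, within a wide class of corrections, the exponent 3 cannot be raised for a non-quadratic $f$ when the skewness is unknown.

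Refinements of the classical theory, such as Amemiya (1980), Vos (1991) and Lindsay (1994), keep the model fixed as the sample grows. The closest work with many cells concerns particular estimators of a parameter of fixed dimension. Davis (1985) treats the minimum logit chi-square estimator. Humphrey *et al.* (2009) find, by formal expansion and simulation, that the Neyman and Pearson fits to Poisson counts are seriously biased unless the number of cells is much smaller than the square root of the total count. This is the condition $n=o(N)$, so for those two estimators the first of our rates is theirs. Further numerical comparisons appear in Csanád *et al.* (2026).

Maximum likelihood with many parameters is studied by Haberman (1977), Portnoy (1988) and He *et al.* (2021), among others. In a saturated model, our condition $m=o(N^2)$ corresponds to Portnoy's rate for the chi-square approximation. A passage from $N$ to $N^3$ through bias correction is familiar from models with incidental parameters (Sartori (2003), Hahn and Newey (2004)). Here the bias is caused by $f$ and is present even when $m=1$. To our knowledge, the criteria for general $f$ and arbitrary designs, the Jacobian form of the correction, and the limit on corrections are new.

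Section 2 defines the estimators and the correction. Section 3 illustrates both with the Pearson estimate. Section 4 contains the main theorem, and Section 5 gives the limit on corrections. Three lemmas are proved in the Appendix.

## 2. Divergence and the Jacobian penalty

For $i=1,\dots,n$, let $Y_i$ be the average of $N_i$ independent and identically distributed vectors $Y_{ij}\in\mathbb R^d$. Different cells are independent. The model is
$$E(Y_{ij})=\mu(t_i(\beta)),\qquad \operatorname{Var}(Y_{ij})=V(\mu(t_i(\beta))),\qquad t_i(\beta)=o_i+X_i\beta ,$$
where $\beta\in\mathbb R^m$, $X_i$ is a known $k\times m$ matrix and $o_i$ is a known offset.

The function $\mu$ maps an open set $\mathcal T\subset\mathbb R^k$ into an open set $\mathcal M\subset\mathbb R^d$, and its derivative $\dot\mu$ has rank $k$. We are given a positive definite matrix $G(\mu)$ such that $VG\dot\mu=\dot\mu$. Usually $G=V^{-1}$, but the weaker requirement, taken from Vos (1992), also admits multinomial cells. The functions $\mu$, $V$ and $G$ are smooth, meaning infinitely differentiable.

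The choice $d=k=1$ gives a generalized linear model. The choice $n=1$, $k=m$, $X_1=I$ gives the smooth model of Vos (1992) under repeated sampling, with his whole data vector as one cell.

Let $f:\mathbb R^d\to\mathbb R^d$ be a Borel function whose restriction to $\mathcal M$ is a smooth diffeomorphism onto its image. Write $F=\partial f/\partial\mu$ and $\eta(t)=f(\mu(t))$.

DEFINITION 2.1. A *divergence* with positive definite metric matrix $\nabla^2\phi$ is a function
$$D(\eta_1,\eta_2)=\phi(\eta_1)-\phi(\eta_2)-\nabla\phi(\eta_2)'(\eta_1-\eta_2).$$
The *$f$-divergence* $D_f$, when it exists, is the divergence on $f(\mathcal M)$ with metric matrix $G_f=(F')^{-1}GF^{-1}$.

This is the notion of Vos (1992), which differs from Csiszár's notion of the same name. Put
$$A(t)=\dot\mu'GF^{-1},\qquad c(t)=\frac12\sum_{r,s}V^{rs}\frac{\partial^2f}{\partial\mu^r\partial\mu^s},$$
where $V^{rs}$ are the entries of $V$ and functions of $\mu$ are evaluated at $\mu(t)$.

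DEFINITION 2.2. For $\gamma\in\{0,1\}$, let $\eta_i(t)=\eta(t)+\gamma c(t)/N_i$ and
$$U(\beta)=\sum_{i=1}^nN_iX_i'A(t_i(\beta))\{f(Y_i)-\eta_i(t_i(\beta))\}.\tag{2.1}$$
A zero of $U$ is a *minimum $f$-divergence estimate* if $\gamma=0$ and a *corrected* one if $\gamma=1$.

For $\gamma=0$ this is equation (4.7) of Vos (1992). The definition makes sense whether or not $D_f$ exists. When both the quasi-likelihood and $D_f$ exist, the correction takes a simple form.

PROPOSITION 2.1. *Suppose that $D_f$ exists. If $\gamma=1$, suppose also that $G=V^{-1}$ and that $G$ is the metric matrix of a divergence on $\mathcal M$. Then $-U$ is the gradient of*
$$\sum_iN_iD_f\big(f(Y_i),\eta(t_i(\beta))\big)+\frac\gamma2\sum_i\log\big|\det F(\mu(t_i(\beta)))\big|.\tag{2.2}$$

The terms $\phi(f(Y_i))$ in (2.2) are free of $\beta$ and are omitted if undefined. The hypotheses hold automatically when $d=1$, $G=1/V$ and $\mathcal M$ is an interval.

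PROOF. The gradient of $D_f(z,\eta)$ in $\eta$ is $-G_f(z-\eta)$, and $\dot\eta'G_f=A$. This settles $\gamma=0$. For $\gamma=1$ we must show that $2GF^{-1}c=\nabla_\mu\log|\det F|$.

Let $\Gamma_{rs,q}$ be the $q$-th component of $GF^{-1}\partial_r\partial_sf$. Differentiating $G=F'G_fF$ gives
$$\partial_rG_{sq}=\Gamma_{rs,q}+\Gamma_{rq,s}+\nabla^3\phi(\partial_rf,\partial_sf,\partial_qf),$$
where $\phi$ is the potential of $D_f$. The left side is symmetric in $r,s$ because $G$ is a Hessian. The first and last terms on the right are also symmetric in $r,s$. Hence $\Gamma_{rq,s}=\Gamma_{sq,r}$, and $\Gamma$ is symmetric in all three indices. Therefore
$$(2GF^{-1}c)_q=\sum_{r,s}V^{rs}\Gamma_{rs,q}=\sum_{r,s}V^{rs}\Gamma_{qs,r}=\operatorname{tr}(F^{-1}\partial_qF)=\partial_q\log|\det F|.\qquad\square$$

Removing a bias by a penalty is the idea of Firth (1993). His penalty is formed from the information matrix, whereas the penalty in (2.2) involves only the Jacobian of $f$ at the fitted values.

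## 3. The Pearson estimate

Take $d=k=1$, $V(\mu)=\mu$ and $f(y)=y^2$. Then $D_f(f(y),f(\mu))=(y-\mu)^2/(2\mu)$, and the uncorrected estimate minimizes Pearson's statistic.

Suppose all cells have the same mean and $N$ replicates. The estimate is $(n^{-1}\sum Y_i^2)^{1/2}$, and $E(Y_i^2)=\mu^2+\mu/N$. The estimate is thus displaced by about $1/(2N)$ when $n$ is large, while its standard error is about $\{\mu/(nN)\}^{1/2}$. The ratio of the two has order $(n/N)^{1/2}$.

With $\gamma=1$, twice the criterion (2.2) is, apart from a constant,
$$\sum_i\{N_i(Y_i-\mu_i)^2/\mu_i+\log\mu_i\}.$$
This is the Gaussian pseudo-likelihood, whose estimating function is known to be unbiased (see Crowder (1985)). Proposition 2.1 extends the term $\log\mu_i$ to every $f$ and $V$.

*Ship Damage Example.* Vos (1992) fits a log-linear model with 9 parameters to 34 counts whose total is 356. The Pearson equation for the intercept is $\sum(y_i^2/\tilde\mu_i-\tilde\mu_i)=0$, which can be rewritten as
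$$\sum\tilde\mu_i-\sum y_i=\frac12\sum(y_i-\tilde\mu_i)^2/\tilde\mu_i .$$
His dispersion estimate for this fit is 1.46 on 25 degrees of freedom, so the fitted total exceeds the observed total by about 18. The mql fit reproduces the total exactly, and its dispersion estimate 1.69 gives the total a standard error of about 24.5. Thus, with only 34 cells, two estimators that are equivalent in the classical theory differ by three quarters of a standard error.

## 4. Asymptotic properties

We consider a sequence of models in which $N=\min_iN_i\to\infty$. The numbers $n$ and $m$, the design, the true value $\beta_0$ and the distributions may all change along the sequence. Write $t_i=t_i(\beta_0)$ and $\mu_i=\mu(t_i)$.

ASSUMPTION 1. The dimensions $d,k$ and the functions $\mu,V,G,f$ of Section 2 are fixed.

ASSUMPTION 2. All $t_i$ lie in a fixed compact subset of $\mathcal T$, and $(X_1',\dots,X_n')$ has rank $m$.

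ASSUMPTION 3. For fixed $p\ge1$ and $C$, we have $|f(y)|\le C(1+|y|^p)$ for all $y$, and $E|Y_{ij}|^{6p}\le C$ for all $i$.

The logarithm and the negative powers satisfy the growth condition after modification near zero, which they need in any case when a cell can be empty.

Below, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_q$ the $L^q$ norm. Constants $C$ depend only on the fixed quantities in the assumptions.

Let $J(t)=\dot\mu'G\dot\mu$ and $W(\beta)=\sum N_iX_i'J(t_i(\beta))X_i$. Put $J_i=J(t_i)$, $W=W(\beta_0)$, and
$$S=W^{-1/2}\sum_iN_iX_i'\dot\mu(t_i)'G(\mu_i)(Y_i-\mu_i),\qquad b=W^{-1/2}E\,U(\beta_0).$$
The vector $S$ is the standardized quasi-score. It has mean zero and covariance $I_m$, and it does not depend on $f$.

The estimator $\hat\beta_f$ is a zero of $U$ in
$$\mathcal U=\{\beta:\max_i|J_i^{1/2}X_i(\beta-\beta_0)|\le\delta\},$$
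where $\delta$ is a small constant. By $T$ we denote either of the statistics
$$2\sum_iN_iD_f\big(\eta(t_i(\hat\beta_f)),\eta(t_i)\big),\qquad(\hat\beta_f-\beta_0)'W(\hat\beta_f)(\hat\beta_f-\beta_0),$$
the first being available when $D_f$ exists.

DEFINITION 4.1. The *normal approximation holds* if $\hat\beta_f$ exists with probability tending to one and $\alpha'W^{1/2}(\hat\beta_f-\beta_0)$ converges in law to the standard normal for every sequence of unit vectors $\alpha$. The *chi-square approximation holds* if $\hat\beta_f$ exists with probability tending to one and
$$\sup_x|P(T\le x)-P(\chi^2_m\le x)|\to0 .$$

The proof uses the following notation. Put $\tau_i=N_i^{-1/2}$, $\tau=N^{-1/2}$, $\rho=(m/N)^{1/2}$, and
$$K_i=N_i^{1/2}J_i^{1/2}X_iW^{-1/2},\qquad h_i=|K_i|^2,\qquad|v|_*=\max_i\tau_i|K_iv| .$$
Since $\sum K_i'K_i=I_m$,
$$\|K_i\|\le1,\quad h_i\le k,\quad\sum_ih_i=m,\quad\sum_j|K_iK_j'|^2=h_i,\quad\Big|\sum_iK_i'y_i\Big|^2\le\sum_i|y_i|^2 \tag{4.1}$$
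for any vectors $y_i\in\mathbb R^k$. Let $F_i=F(\mu_i)$, $B_i(s)=J_i^{-1/2}A(t_i+J_i^{-1/2}s)$, and
$$x_i=N_i^{1/2}(Y_i-\mu_i),\qquad e_i=N_i^{1/2}\{f(Y_i)-Ef(Y_i)\}-F_ix_i,$$
$$a_i=N_i^{1/2}\{Ef(Y_i)-\eta_i(t_i)\},\qquad L_i=1+|x_i|+|e_i| .$$
Then $S=\sum K_i'B_i(0)F_ix_i$ and $b=\sum K_i'B_i(0)a_i$. Finally, let $Z=\sum K_i'B_i(0)e_i$ and $u_i=K_iS$.

The next three lemmas hold under Assumptions 1–3, with no restriction on $n$ or $m$.

LEMMA 4.1. *We have $\|L_i\|_6\le C$, $\|e_i\|_3\le C\tau$ and $|E(x_ie_i')|\le C\tau^2$. The third moments of $x_i$ are $O(\tau)$. Moreover, uniformly in $i$,*
$$Ef(Y_i)=\eta(t_i)+c(t_i)/N_i+O(N_i^{-2}).\tag{4.2}$$
*The remainder vanishes if $f$ is a polynomial of degree at most two. If $d=1$, it equals $\omega_iN_i^{-2}+O(N_i^{-5/2})$, where*
$$\omega_i=\tfrac16f'''(\mu_i)E(Y_{ij}-\mu_i)^3+\tfrac18f''''(\mu_i)V(\mu_i)^2 .$$

LEMMA 4.2. (a) *We have $\|u_i\|_6\le Ch_i^{1/2}$ and $\tau^2\sum(L_i+|u_i|)^2|u_i|^2=O_p(\rho^2)$.*

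(b) *The variable $\theta_0=|S|_*+\tau\|\sum L_iK_i'K_i\|$ is $O_p(\tau m^{1/4})$.*

(c) *We have $|Z|=O_p(\rho)$ and $S'Z=O_p(\rho+\rho^2)$.*

(d) *For nonrandom trilinear forms $p_i$ with uniformly bounded coefficients, sums of the form $\sum\tau_ip_i(x_i,u_i,u_i)$ or $\sum\tau_ip_i(u_i,u_i,u_i)$ are $O_p(\rho+\rho^2)$.*

LEMMA 4.3. *For every sequence of unit vectors $\alpha$, $\alpha'S$ converges in law to the standard normal. Also $\sup_x|P(|S|^2\le x)-P(\chi_m^2\le x)|\to0$.*

We can now prove the main result.

THEOREM 4.1. *Let Assumptions 1–3 hold, let $\gamma\in\{0,1\}$, and suppose that $N\to\infty$ and $m=o(N^2)$. For every sufficiently small fixed $\delta>0$ the following statements hold.*

(1) *With probability tending to one, $U$ has at most one zero in $\mathcal U$. If $|b|^2=o(N)$, then with probability tending to one it has exactly one, and*
$$|W^{1/2}(\hat\beta_f-\beta_0)-S-b|=O_p\{(m/N)^{1/2}\}+o_p(1)|b| .$$

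(2) *Suppose $m=o(N)$. The normal approximation holds if and only if $|b|\to0$. In that case $|W^{1/2}(\hat\beta_f-\hat\beta)|\to0$ in probability, where $\hat\beta$ is the mql estimator.*

(3) *The chi-square approximation holds if and only if $|b|^2=o(\sqrt m)$.*

PROOF. *Step 1: a fixed point equation.* Put $v=W^{1/2}(\beta-\beta_0)$. Then $t_i(\beta)=t_i+J_i^{-1/2}\tau_iK_iv$, and $\mathcal U$ becomes the convex set $\{|v|_*\le\delta\}$. Define
$$g_i(s)=B_i(s)\{\eta_i(t_i+J_i^{-1/2}s)-\eta_i(t_i)\}.$$
By Assumptions 1 and 2, there is a $\delta_0>0$ such that the derivatives of $B_i$ and $g_i$ of any given order are uniformly bounded on $|s|\le\delta_0$. We take $\delta\le\delta_0$, and no constant below depends on $\delta$. Since $A\dot\eta=J$, we have $g_i(0)=0$ and $\dot g_i(0)=I+O(\tau_i^2)$.

Substitution in (2.1) gives
$$W^{-1/2}U(\beta)=S+b+Z+R(v)-v,\qquad R(v)=\sum_iK_i'R_i(K_iv),\tag{4.3}$$
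where
$$R_i(u)=\{B_i(\tau_iu)-B_i(0)\}(F_ix_i+e_i+a_i)-\tau_i^{-1}g_i(\tau_iu)+u .$$
By (4.2), $|a_i|\le C\tau_i$. Hence, for $\tau_i|u|\le\delta_0$,
$$R_i(0)=0,\qquad\|\dot R_i(u)\|\le C\tau_i(L_i+|u|),\tag{4.4}$$
and Taylor's formula gives
$$u'R_i(u)=\tau_ip_i(x_i,u,u)+\tau_i\tilde p_i(u,u,u)+O\{\tau|e_i||u|^2+\tau^2(|u|^2+L_i|u|^3+|u|^4)\}.\tag{4.5}$$
Here $p_i$ and $\tilde p_i$ are nonrandom trilinear forms with bounded coefficients, obtained from $\dot B_i(0)$ and $\ddot g_i(0)$.

If $\|M_i\|\le\lambda_i$, the Cauchy–Schwarz inequality gives $\|\sum K_i'M_iK_i\|\le\|\sum\lambda_iK_i'K_i\|$. Thus (4.4) implies
$$\|\dot R(v)\|\le C(\theta_0+|v|_*)\qquad\text{for }|v|_*\le\delta .\tag{4.6}$$
Since $m=o(N^2)$, Lemma 4.2(b) gives $\theta_0=o_p(1)$. If $\delta$ is small, it follows that with probability tending to one $|S|_*\le\delta$ and $\|\dot R\|\le1/2$ throughout $\{|v|_*\le\delta\}$. We work on this event from now on.

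By (4.3), $U$ then has at most one zero in $\mathcal U$. By (4.1), (4.4) and Lemma 4.2(a), (c),
$$|Z|+|R(S)|=O_p(\rho).\tag{4.7}$$

*Step 2: expansion of the estimator.* Suppose that a zero $\hat v$ exists. Put $w=\hat v-S$ and $\theta=\theta_0+|\hat v|_*$. Then
$$w-b=Z+R(S)+\{R(S+w)-R(S)\}.$$
The term in braces has norm at most $|w|/2$, and also at most $C\theta|w|$ by (4.6). Therefore
$$|w|\le2|b|+O_p(\rho),\qquad|w-b|\le C\theta|b|+O_p(\rho).\tag{4.8}$$

Now let $|b|^2=o(N)$. Since also $\rho^2=o(N)$, we can choose numbers $\ell$ with $\tau\ell\to0$ and $(|b|+\rho)/\ell\to0$. On the ball $|w|\le\ell$ we have $|S+w|_*\le\theta_0+\tau\ell=o_p(1)$. By (4.7), with probability tending to one the map $w\mapsto b+Z+R(S+w)$ is a contraction of this ball into itself. Its fixed point yields a zero of $U$, and for this zero $\theta=o_p(1)$. Together with (4.8), this proves (1).

*Step 3: expansion of $T$.* Suppose again only that a zero $\hat v$ exists. Put $w_i=K_iw$, so that $\sum|w_i|^2=|w|^2$. Either version of $T$ can be written as
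$$T=|\hat v|^2+\sum_i\tau_i^{-2}\pi_i(\tau_i(u_i+w_i)),\tag{4.9}$$
where $\pi_i(s)$ is a nonrandom cubic form with bounded coefficients plus $O(|s|^4)$, and $|\nabla\pi_i(s)|\le C|s|^2$. For the first version this follows from $\dot\eta'G_f\dot\eta=J$.

If every $w_i$ is replaced by zero, the sum in (4.9) is $O_p(\rho+\rho^2)$ by Lemma 4.2(a), (d). Restoring the $w_i$ changes it by at most
$$C\sum_i\tau_i(|u_i|^2+|w_i|^2)|w_i|\le O_p(\rho)|w|+C\theta|w|^2 .$$
Here we used the Cauchy–Schwarz inequality, Lemma 4.2(a) and $|w|_*\le\theta$.

Next, $|\hat v|^2=|S+b|^2+2S'(w-b)+|w|^2-|b|^2$, and
$$S'(w-b)=S'Z+\sum_iu_i'R_i(u_i)+\sum_iu_i'\{R_i(u_i+w_i)-R_i(u_i)\}.$$
The first term is $O_p(\rho+\rho^2)$ by Lemma 4.2(c). The second has the same order. Indeed, Lemma 4.2(d) applies to the trilinear terms of (4.5), and at $u=u_i$ the expression in braces in (4.5) has expectation at most $C\tau^2h_i$ by Hölder's inequality. By (4.4), the third term is at most
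$$C\sum_i\tau_i|u_i|(L_i+|u_i|+|w_i|)|w_i|\le O_p(\rho)|w|+C\theta|w|^2$$
in absolute value. Finally, $\big||w|^2-|b|^2\big|\le|w-b|(|w|+|b|)$. Inserting (4.8) in these bounds, we obtain
$$\big|T-|S+b|^2\big|\le C\theta|b|^2+O_p\{\rho(1+\rho+|b|)\}.\tag{4.10}$$

We now fix $\delta$ so small that $C\delta\le1/4$ for the constants in (4.8) and (4.10). Then $C\theta\le1/4+o_p(1)$ in both.

*Step 4: proof of* (2). Here $\rho\to0$. If $|b|\to0$, then (1) gives $|\hat v-S|=o_p(1)$, and Lemma 4.3 gives the normal approximation. The mql estimator has $b=0$ and the same $S$, so the two estimators are equivalent as stated.

Conversely, suppose that the normal approximation holds but $|b|\ge\epsilon>0$ along a subsequence. For $\alpha=b/|b|$, (4.8) shows that $\alpha'\hat v\ge\alpha'S+\epsilon/2$ with probability tending to one. This is impossible, since $\alpha'\hat v$ and $\alpha'S$ have the same normal limit.

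*Step 5: proof of* (3). We have $\rho^2=o(\sqrt m)$ and $E(S'b)^2=|b|^2$. If $|b|^2=o(\sqrt m)$, then $|b|^2=o(N)$, so the estimator exists by (1), and (4.10) gives $T=|S|^2+o_p(\sqrt m)$. The distribution functions of $(\chi_m^2-m)/\sqrt m$, $m\ge1$, are uniformly equicontinuous, because they are continuous and converge to a continuous distribution function. The chi-square approximation therefore follows from Lemma 4.3.

Conversely, suppose that the approximation holds but $|b|^2\ge\epsilon\sqrt m$ along a subsequence. We may assume that $|b|$ either stays bounded or tends to infinity.

If $|b|$ is bounded, so is $m$. Along a further subsequence, $m$ is constant and $b$ has a nonzero limit. Then $\rho\to0$, and $\theta=o_p(1)$ by Step 2. By (4.10) and Lemma 4.3, $T$ has a noncentral chi-square limit, which is a contradiction.

If $|b|\to\infty$, then $S'b$ and the last term of (4.10) are $o_p(|b|^2)$. Hence $T\ge|S|^2+\epsilon\sqrt m/2$ with probability tending to one, and
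$$P(T\le m+\epsilon\sqrt m/2)\le P(\chi_m^2\le m)+o(1).$$
But $P(m<\chi^2_m\le m+\epsilon\sqrt m/2)$ is bounded away from zero for $m\ge1$. This is again a contradiction. $\square$

Bounding $b$ turns the theorem into conditions on $n$, $m$ and $N$ alone.

Table 1. Sufficient growth conditions.

| Estimator | Normal approximation | Chi-square approximation |
|---|---|---|
| Uncorrected, any $f$ | $n=o(N)$ | $n=o(N\sqrt m)$ |
| Corrected, any $f$ | $m=o(N)$, $n=o(N^3)$ | $m=o(N^2)$, $n=o(N^3\sqrt m)$ |
| Mql, or corrected with quadratic $f$ | $m=o(N)$, any $n$ | $m=o(N^2)$, any $n$ |

COROLLARY 4.1. *Let Assumptions 1–3 hold and let $N\to\infty$.*

(1) *The conditions in Table 1 are sufficient.*

(2) *Suppose also that $d=k=1$, $\mathcal T$ is an interval, all $N_i=N$, and the model contains an intercept. If $\gamma=0$ and $f''$ has no zero on $\mu(\mathcal T)$, then $|b|^2$ has exact order $n/N$. If $\gamma=1$ and the $\omega_i$ have one sign and are bounded away from zero, then $|b|^2$ has exact order $n/N^3$. In these cases the conditions on $n$ in Table 1 are necessary, provided that $m=o(N)$ in the first column of conditions and $m=o(N^2)$ in the second.*

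PROOF. By (4.1), $|b|^2\le C\sum|a_i|^2$. By Lemma 4.1, this is $O(n/N)$, $O(n/N^3)$ and zero in the three rows, respectively. In the first row, the required conditions on $m$ follow from $m\le kn$. This proves (1).

For (2), choose $\alpha$ with $X_i\alpha=1$ for all $i$. Then
$$|b|\ge\frac{|\alpha'EU(\beta_0)|}{(\alpha'W\alpha)^{1/2}}=\frac{|\sum_iA(t_i)a_i|}{(\sum_iJ_i)^{1/2}} .$$
The $A(t_i)$ have one sign and are bounded away from zero. By Lemma 4.1, for large $N$ the $a_i$ have one sign and are uniformly of exact order $N^{-1/2}$ or $N^{-3/2}$, respectively. This gives the lower bounds, and Theorem 4.1 gives the necessity. $\square$

*Note A.* For fixed $n$ and $m$, the first row of Table 1 gives the normal and chi-square limits in Proposition 4.1 of Vos (1992), under repeated sampling and the additional Assumption 3. The matrix $W^{-1}$ is the minimum covariance in his optimality statement. Asymptotic unbiasedness refers here to the centre of the limit law. We make no claim about the moments of $\hat\beta_f$.

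*Note B.* The conditions on $m$ cannot be weakened for arbitrary designs, even when $b=0$. Take exponential observations with mean one, $V(\mu)=\mu^2$, the log link, all $N_i=N$, and one parameter for each cell. The mql estimates are $\log Y_i$, and the divergence statistic is $T=2N\sum(Y_i-1-\log Y_i)$. Here
$$E\log Y_i=-\frac1{2N}-\frac1{12N^2}+O(N^{-4}).$$
The standardized contrast $(N/m)^{1/2}\sum\log Y_i$ has mean asymptotic to $-\frac12(m/N)^{1/2}$ and variance tending to one. Also $ET-m\sim m/(6N)$ and $\operatorname{Var}T\sim2m$. Both statistics obey the central limit theorem as $m\to\infty$. Hence the normal approximation requires $m=o(N)$, and the chi-square approximation requires $m=o(N^2)$.

*Note C.* When Proposition 2.1 applies, the Hessian of (2.2) with respect to $v$ is $I-\dot R$. Thus, on the event of Step 1, $\hat\beta_f$ minimizes (2.2) over $\mathcal U$. It is the global minimizer whenever (2.2) is convex in $\beta$. This is so for the log link with $V(\mu)=\mu$ and $f(y)=|y|^\lambda$, $\lambda\ge1$.

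*Note D.* Suppose that $V=\sigma^2V_0$ with $\sigma^2$ unknown. Using an estimate $\hat\sigma^2$ in the correction replaces $\gamma$ by $\hat\gamma=\hat\sigma^2/\sigma^2$. Step 2 uses only bounds derived from (4.4), which holds uniformly for $\gamma\in[0,2]$. The vector $b$ changes by at most $C|\hat\gamma-1|(n/N)^{1/2}$. Hence the normal approximation in the second row of Table 1 remains valid whenever $\hat\gamma-1=O_p(n^{-1/2}+N^{-1})$.

## 5. A limit on corrections

The bias left by the Jacobian penalty involves third moments, which a quasi-likelihood model does not specify. One might still hope to remove it by altering $f$, as is done when a constant is added to every count, or by adjusting the estimate afterwards. We show that this is impossible even for a common mean.

Let $d=1$, and let all $nN$ observations have the same distribution on an interval $\mathcal Y=(y_-,y_+)$, possibly unbounded. Let $f$ and $V>0$ be smooth on $\mathcal Y$. Consider estimators
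$$\hat\mu=\varphi_N\Big(n^{-1}\sum_{i=1}^nf_N(Y_i)\Big).\tag{5.1}$$
Here $\varphi_N$ is any monotone function. The functions $f_N$ converge pointwise to $f$ and are Lipschitz on each compact subinterval, with constants free of $N$. Both $\varphi_N$ and $f_N$ are nonrandom, but they may depend on $n$ and $V$. For large $N$, the uncorrected and corrected estimators have this form on any compact interval where $f'\ne0$.

THEOREM 5.1. *Suppose that $f'''(\mu_0)\ne0$ and $V(\mu_0)<(\mu_0-y_-)(y_+-\mu_0)$ for some $\mu_0\in\mathcal Y$. Let $n=n_N$ be such that $n/N^3$ does not tend to zero. For every sequence of estimators (5.1) there are two-point distributions, supported in a fixed compact subinterval of $\mathcal Y$, with means $\mu_N$ and variances $V(\mu_N)$, under which $P(\hat\mu\le\mu_N)$ does not tend to $1/2$. In particular, $\hat\mu-\mu_N$ has no nondegenerate centred normal limit under any scaling.*

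The inequality for $V(\mu_0)$ excludes cases such as binary data, where the mean and variance determine the distribution.

PROOF. Put $\sigma=V^{1/2}$. For $r>0$, the distribution on $\{-1/r,r\}$ with mean zero has variance one and third moment $r-1/r$. By hypothesis we can choose two values of $r$ strictly between $\sigma(\mu_0)/(\mu_0-y_-)$ and $(y_+-\mu_0)/\sigma(\mu_0)$. Let $\xi_1,\xi_2$ have the resulting distributions, with third moments $\kappa_1\ne\kappa_2$.

For $\mu$ in a small closed interval $I$ about $\mu_0$, the variables $\mu+\sigma(\mu)\xi_j$ lie in a fixed compact subinterval of $\mathcal Y$, and $f'''(\mu)\ne0$. Let $\bar\xi_j$ be the average of $N$ independent copies of $\xi_j$, and put
$$M_{j,N}(\mu)=Ef_N(\mu+\sigma(\mu)\bar\xi_j).$$

Since $f_N$ need not be smooth, we average over $\mu$ before expanding. Take a smooth $\psi\ge0$, not identically zero, supported in the interior of $I$. Define
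$$H_N(s)=\int\psi(\mu)f_N(\mu+\sigma(\mu)s)\,d\mu ,$$
and define $H$ in the same way from $f$.

For small $|s|$, the substitution $y=\mu+\sigma(\mu)s$ gives $H_N(s)=\int f_N(y)\Lambda(y,s)\,dy$. The kernel $\Lambda$ is smooth, is free of $N$, and vanishes for $y$ outside a compact subinterval. The Lipschitz condition makes the convergence of $f_N$ uniform on that subinterval. Hence every derivative of $H_N$ converges, uniformly near zero, to the corresponding derivative of $H$. In particular,
$$H_N'''(0)\to\int\psi\,\sigma^3f'''\,d\mu\ne0 .$$

The $H_N$ are also uniformly bounded on the ranges of $\bar\xi_1$ and $\bar\xi_2$. On these ranges, $H_N$ therefore differs from its Taylor polynomial of degree five by at most $Cs^6$. The first two moments of $\bar\xi_1$ and $\bar\xi_2$ agree. The third moments are $\kappa_j/N^2$, the fourth are $3N^{-2}+O(N^{-3})$, and the fifth and sixth are $O(N^{-3})$. Consequently
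$$\int\psi\,(M_{1,N}-M_{2,N})\,d\mu=EH_N(\bar\xi_1)-EH_N(\bar\xi_2)=\frac{(\kappa_1-\kappa_2)H_N'''(0)}{6N^2}+O(N^{-3}).$$
So there are $\epsilon>0$ and $\mu_N\in I$ such that, for large $N$,
$$|M_{1,N}(\mu_N)-M_{2,N}(\mu_N)|\ge\epsilon N^{-2}.\tag{5.2}$$

Suppose that $P(\hat\mu\le\mu_N)\to1/2$ under both sequences of distributions $\mu_N+\sigma(\mu_N)\xi_j$. By monotonicity, for large $N$ the set $\{z:\varphi_N(z)\le\mu_N\}$ is a half-line. Its endpoint $z_N$ does not depend on $j$. Pass to a subsequence on which $n/N^3$ is bounded away from zero.

By the Lipschitz condition, the variables $N^{1/2}\{f_N(Y_i)-M_{j,N}(\mu_N)\}$ have bounded fourth moments under the $j$-th distribution. Along a further subsequence, for $j=1,2$,
$$(nN)^{1/2}\Big\{n^{-1}\sum_if_N(Y_i)-M_{j,N}(\mu_N)\Big\}$$
therefore has a centred normal limit, possibly degenerate. The probability of the half-line can tend to $1/2$ only if $(nN)^{1/2}\{z_N-M_{j,N}(\mu_N)\}\to0$. Subtracting these relations for $j=1,2$ and using (5.2) gives $n/N^3\to0$, a contradiction. $\square$

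## 6. Conclusion and related research

With many cells, the choice of $f$ can matter at first order, and its effect is measured by $b$. Under Assumptions 1–3 and $m=o(N)$, the mql estimator keeps its normal limit for every $n$. Quadratic transformations, including the Pearson estimate, do the same once corrected. Other transformations keep it for $n=o(N)$ without correction and for $n=o(N^3)$ with it. Under the hypotheses of Theorem 5.1, no estimator of the form (5.1) does better.

Theorem 5.1 does not cover procedures that estimate third moments, whether from the replicates within a cell or from the residuals. Our results also leave aside bounded $N$ and means that approach the boundary of $\mathcal M$, both of which arise in sparse tables.

The array $\Gamma$ in Proposition 2.1 consists of the components, in the mean parameter, of the $f$-connection of Vos (1991, 1992). Its symmetry expresses the existence of two flat dual structures with the same metric. This symmetry is what makes the leading bias a gradient, so that a penalty can remove it.

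## Appendix

We use the following consequence of the Marcinkiewicz–Zygmund and Minkowski inequalities. For independent centred random vectors $\zeta_j$ of fixed dimension and $q\ge2$,
$$\Big\|\sum_j\zeta_j\Big\|_q\le C_q\Big(\sum_j\|\zeta_j\|_q^2\Big)^{1/2}.\tag{A.1}$$

PROOF OF LEMMA 4.1. By (A.1), $\|Y_i-\mu_i\|_{6p}\le C\tau_i$. The third moments of $Y_i-\mu_i$ are $O(N_i^{-2})$, which gives the claim for the third moments of $x_i$.

For $1\le j\le5$, $f(y)$ differs from its Taylor polynomial of degree $j-1$ at $\mu_i$ by at most
$$C\big(|y-\mu_i|^j+|y-\mu_i|^{\max(j,p)}\big).$$
This follows from smoothness near $\mu_i$ and from Assumption 3 elsewhere. At $y=Y_i$, the remainder thus has $L^q$ norm $O(\tau_i^j)$ whenever $q\max(j,p)\le6p$.

The cases $(j,q)=(1,6)$ and $(2,3)$ give $\|L_i\|_6\le C$ and $\|e_i\|_3\le C\tau$. In $E(x_ie_i')$, the quadratic Taylor term contributes $N_i\,O(N_i^{-2})$, and the remainder contributes $O(\tau_i^2)$ by the case $(3,2)$. The case $(4,1)$ gives (4.2), and the expansion is exact for a polynomial of degree at most two. For $d=1$, use the case $(5,1)$ together with $E(Y_i-\mu_i)^4=3V(\mu_i)^2N_i^{-2}+O(N_i^{-3})$. $\square$

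PROOF OF LEMMA 4.2. Put $P_{ij}=K_iK_j'$ and $\varepsilon_j=B_j(0)F_jx_j$. Then $u_i=\sum_jP_{ij}\varepsilon_j$, the block matrix $(P_{ij})$ is an orthogonal projection, and $|P_{ii}|\le h_i$.

(a) The first bound follows from (A.1) and (4.1). Hölder's inequality then gives $E\{(L_i+|u_i|)^2|u_i|^2\}\le Ch_i$, and $\sum h_i=m$.

(b) First, $E|S|_*^4\le\tau^4\sum E|u_i|^4\le C\tau^4m$.

Next let $M_i=K_i'K_i$. Since $EL_i\le C$, we have $\|\sum(EL_i)M_i\|\le C$. When the fourth power of $\sum(L_i-EL_i)M_i$ is expanded, terms in which some index occurs only once have mean zero. Also $\operatorname{tr}(M_iM_jM_iM_j)\le\operatorname{tr}(M_i^2M_j^2)$ and $\sum M_i^2\le\sum M_i=I_m$. Therefore
$$E\Big\|\sum_i(L_i-EL_i)M_i\Big\|^4\le E\operatorname{tr}\Big[\Big\{\sum_i(L_i-EL_i)M_i\Big\}^4\Big]\le C\operatorname{tr}\Big[\Big(\sum_iM_i^2\Big)^2\Big]\le Cm .$$

(c) By independence, $E|Z|^2\le C\tau^2\sum h_i=C\rho^2$. Write $S'Z=\sum_{i,j}\varepsilon_j'P_{ji}B_i(0)e_i$.

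The terms with $i\ne j$ have mean zero, and those belonging to different unordered pairs are uncorrelated. Their sum has variance at most $C\tau^2\sum|P_{ij}|^2=C\rho^2$.

The terms with $i=j$ are independent. By Lemma 4.1, their means are $O(\tau^2h_i)$ and their variances are at most $Ch_i^2\|x_i\|_6^2\|e_i\|_3^2\le C\tau^2h_i$. Summing over $i$ proves (c).

(d) We use the orthogonal decomposition of Hoeffding (1948). It suffices to treat $Q=\sum_i\lambda_iz_{1i}z_{2i}z_{3i}$, where $|\lambda_i|\le C\tau$, the variables $z_{2i},z_{3i}$ are fixed coordinates of $u_i$, and $z_{1i}$ is a fixed coordinate either of $x_i$ or of $u_i$.

Write $z_{ri}=\sum_jq_{rij}'x_j$. For each $r$, the $n\times nd$ matrix $(q_{rij}')$ has bounded operator norm. For $r=2,3$ we have $\sum_j|q_{rij}|^2\le Ch_i$. For $r\ne s$ we have $|E(z_{ri}z_{si})|\le Ch_i$; when one factor is a coordinate of $x_i$, this follows from $|P_{ii}|\le h_i$.

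Expanding the products gives
$$Q=\sum_{j,l,s}\langle\Theta_{jls},x_j\otimes x_l\otimes x_s\rangle,\qquad\Theta_{jls}=\sum_i\lambda_i\,q_{1ij}\otimes q_{2il}\otimes q_{3is}.$$
The operator norm bound for $r=1$ yields
$$\sum_{j,l,s}|\Theta_{jls}|^2\le C\sum_i\lambda_i^2\sum_{l,s}|q_{2il}|^2|q_{3is}|^2\le C\tau^2\sum_ih_i^2\le C\rho^2 .\tag{A.2}$$
Only terms with $j=l=s$ contribute to the mean. The third moments of $x_j$ are $O(\tau)$, so
$$|EQ|\le C\tau^2\sum_{i,j}|q_{2ij}||q_{3ij}|\le C\rho^2 .$$

Let
$$Q_1=\sum_i\lambda_i\{z_{1i}E(z_{2i}z_{3i})+z_{2i}E(z_{1i}z_{3i})+z_{3i}E(z_{1i}z_{2i})\}.$$
By the operator norm bounds, $EQ_1^2\le C\sum\lambda_i^2h_i^2\le C\rho^2$.

The variable $Q-Q_1-EQ$ is obtained from the expansion of $Q$ by modifying each product $x_j\otimes x_l\otimes x_s$. One subtracts the three terms in which two of the factors are replaced by the expectation of their product, and then subtracts the mean. Each modified product has bounded second moment, and it integrates to zero with respect to each of the distinct variables occurring in it. Hence products with different index sets $\{j,l,s\}$ are uncorrelated. An index set belongs to at most six triples, so (A.2) gives $E(Q-Q_1-EQ)^2\le C\rho^2$. $\square$

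PROOF OF LEMMA 4.3. Index all individual observations by $\nu$. Then $S=\sum_\nu D_\nu'\zeta_\nu$, where $D_\nu=\tau_iK_i$ for an observation in cell $i$. The $\zeta_\nu\in\mathbb R^k$ are independent and centred, with bounded sixth moments. Their covariance is $I_k$ because $VG\dot\mu=\dot\mu$. Moreover,
$$\sum_\nu D_\nu'D_\nu=I_m,\qquad\sum_\nu|D_\nu|^2=m,\qquad|D_\nu|\le C\tau .$$
Since $\sum|D_\nu\alpha|^3\le C\tau$, Lyapunov's theorem gives the first claim.

For the second claim we use Lindeberg's method, replacing the $\zeta_\nu$ one at a time by standard normal vectors. Let $\tilde S$ be the sum of the other terms when the $\nu$-th is replaced. By (A.1), $\|D_\nu\tilde S\|_3\le C|D_\nu|$. Adding the $\nu$-th term, with either version $\zeta$ of the variable, increases $|\tilde S|^2/\sqrt m$ by
$$\Delta=\{2(D_\nu\tilde S)'\zeta+|D_\nu'\zeta|^2\}/\sqrt m .$$
Given $\tilde S$, the two versions of $\Delta$ have the same mean, and their second moments differ by at most $C(|D_\nu\tilde S||D_\nu|^2+|D_\nu|^4)/m$. Both satisfy $E|\Delta|^3\le C|D_\nu|^3m^{-3/2}$.

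Let $\psi$ be a bounded function with three bounded derivatives. By Taylor's formula, the replacements together change $E\psi(|S|^2/\sqrt m-x)$ by at most
$$C_\psi\sum_\nu|D_\nu|^3/m\le C_\psi'\tau ,$$
uniformly in $x$. After the last replacement, the squared norm has the $\chi^2_m$ distribution. Approximating indicators of half-lines by such functions, and using the equicontinuity noted in Step 5, completes the proof. $\square$
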